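\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic,float,parskip,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\m}{\mathsf{m}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal Communication for Distributed Stochastic Compositional Optimization Problems with Aggregative Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} This paper asks how many bits a network must exchange to solve a compositional problem in $d$ variables whose $p$-dimensional inner-level function is an average of private functions. We show that the answer is governed by the degree of the outer-level functions. If they are polynomials of degree $r\ge2$ and the objective is strongly convex, then
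\[
\Theta\left(p^{1-1/r}\,(d/\eps^2)^{1/r}\right)
\]
bits are necessary and sufficient for accuracy $\eps$, from a small constant down to the order $\sqrt{d/p}$. For least squares this is $\Theta(\sqrt{dp}/\eps)$, so the cost scales with the square root of the size of the Jacobian. The upper bound is attained on every strongly connected network by a stochastic method that tracks neither the inner-level function nor its Jacobian. The lower bound holds for all randomized interactive methods, whatever their compressors and local computations. Without convexity, the same dependence on $d$ and $p$ is optimal at every fixed small accuracy. For analytic outer-level functions the cost is $p\,(d/p)^{\Theta(1/\log(1/\eps))}$, up to factors depending only on $\eps$.

\section{Introduction}

Compositions of two expectations arise in policy evaluation, risk-averse optimization and statistical learning \cite{WFL}. When the data of both levels are spread over $n$ agents, one obtains the problem with aggregative structure studied by Zhao and Liu \cite{ZL},
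\begin{equation}\label{model}
\min_{x\in\X}\ h(x):=\frac1n\sum_{j=1}^n f_j\left(\frac1n\sum_{i=1}^n g_i(x)\right).
\end{equation}
Only agent $j$ has access to $g_j(x)=\E[G_j(x;\phi_j)]\in\R^p$ and $f_j(y)=\E[F_j(y;\zeta_j)]\in\R$. The closed convex set $\X\subseteq\R^d$ contains the origin, is known to everyone, and may be the whole space. No agent can evaluate even its own term without communicating, and $p$ may be far larger than $d$. In the reinforcement learning example of \cite{ZL}, the $g_j$ are affine, the $f_j$ are quadratic, and $p$ exceeds the number of states.

Several methods are available for (\ref{model}). Zhao and Liu \cite{ZL} track the inner-level value and its $d\times p$ Jacobian by dynamic consensus and obtain the rate $\mathcal O(K^{-1/2})$ for the squared gradient norm. They then compress the messages and measure the savings in bits experimentally. Yang et al.\ \cite{YZW} and Chen et al.\ \cite{CHMB} treat the more general bilevel problem, and the latter work with matrix--vector products in place of Jacobians. Khanduri et al.\ \cite{FedDRO} exploit cases where $p$ is small. All these methods estimate the inner-level value accurately in norm, which in general takes $\Omega(p)$ bits. Lower bounds on bits are known for sums of convex functions \cite{TL,AK,Ghadiri}, and sublinear communication is known for learning linear models \cite{ADFS}. These results leave open how far communication can be reduced for (\ref{model}).

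The closest results concern two parties who hold a unit vector in $\R^p$ and a bounded quadratic form. Raz \cite{Raz} decides with $\mathcal O(\sqrt p)$ bits whether the vector lies in a given subspace or is orthogonal to it. Gosset and Smolin \cite{GS} evaluate a general form to accuracy $\eps$ from two independent sketches of $\tilde{\mathcal O}(\sqrt p/\eps)$ bits. Klartag and Regev \cite{KR} proved the interactive lower bound $\Omega(p^{1/3})$ for the subspace problem, and Wang \cite{Wang} recently obtained the tight bound $\Omega(\sqrt p)$. The exponent $1-1/r$ that appears below is familiar from the query complexity of $r$-fold Forrelation \cite{AA,BS}, where the polynomial is public and is bounded on the cube rather than on the ball.

In this paper we determine the communication cost of (\ref{model}) for outer-level functions of any fixed degree $r\ge2$. It is given by
\begin{equation}\label{m}
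\m_r(\eps):=p^{1-1/r}\left(d/\eps^2\right)^{1/r},\qquad \sqrt{d/p}\le\eps\le1 .
\end{equation}
We first propose a sketched distributed aggregative stochastic compositional gradient descent method (SD-ASCGD). For strongly convex $h$ it sends $\mathcal O(\m_r(\eps))$ bits over each link in the entire run. When $\eps\gg\sqrt{d/p}$, this is much less than the cost of sending one inner-level value. Our main result, Theorem \ref{thm:lower}, shows that every method needs $\Omega(\m_r(\eps))$ bits, even if there is no noise, the $g_j$ are affine and $h$ has condition number one. The two bounds match in $d$, $p$ and $\eps$ with no logarithmic loss, and on a ring they also match in $n$. We then extend both bounds to analytic outer-level functions.

For $r=2$, $d=1$ and constant $\eps$, the lower bound is essentially that of \cite{Wang}. To our knowledge it is new for every $r\ge3$, and its joint dependence on $d$ and $\eps$ is new for every $r$. For nonconvex $h$ our bounds match in $d$ and $p$ but differ by a factor $\eps^{-2}$, which we leave open.

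Section \ref{sec:method} presents SD-ASCGD and the assumptions, and Section \ref{sec:analysis} bounds its error and its cost. Section \ref{sec:lower} proves the lower bound. Section \ref{sec:analytic} treats analytic outer-level functions.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For an $l$-linear form $T$, identified with a tensor, $\|T\|$ is the maximum of $|T[w_1,\dots,w_l]|$ over unit vectors. The vector $T[w_1,\dots,w_{l-1},\cdot]$ represents the remaining linear form. $\|\cdot\|_F$ is the Frobenius norm, $\langle\cdot,\cdot\rangle$ is the corresponding inner product, and $\|\xi\|_{L^s}=(\E\|\xi\|^s)^{1/s}$. As in \cite{ZL}, $\nabla g_j(x)\in\R^{d\times p}$. $\Pi_\X$ is the projection onto $\X$. The agents are the nodes of a directed graph $\mathcal G=(\V,\mathcal E)$. The letter $C$ denotes positive constants that depend only on $r$ and may change from line to line.

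\section{SD-ASCGD method}\label{sec:method}

We consider outer-level functions of the form
\begin{equation}\label{poly}
F_j(y;\zeta_j)=\sum_{l=1}^r\frac1l\,T_{j,l}(\zeta_j)[y,\dots,y],
\end{equation}
where $T_{j,l}(\zeta_j)$ is a symmetric $l$-linear form on $\R^p$. Up to an additive constant, every polynomial of degree at most $r$ can be written in this way. The method sends sketches of the inner-level value forward and a sketch of the outer-level gradient backward.

\begin{algorithm}[H]
\caption{SD-ASCGD}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $x_1=0$; stepsize $\alpha>0$; tolerances $\delta_k\in[\sqrt{d/p},1]$.
\FOR{$k=1,\dots,K$}
\STATE Set $m=\lceil\m_r(\delta_k)\rceil$, $b=\lceil1/(n\delta_k^2)\rceil$ and $\nu=1+4p/m$.
\STATE Each agent $j$ draws $r+1$ independent batches of $b$ samples. It forms $r-1$ batch means $G_j^1,\dots,G_j^{r-1}$ of $G_j(x_k;\phi_j)$, one batch mean $(\hat T_{j,l})_{l\le r}$ of $(T_{j,l}(\zeta_j))_{l\le r}$, and one batch mean $\hat J_j$ of $\nabla G_j(x_k;\phi_j)$.
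\STATE $y^l=\mathrm{AVE}(G_1^l,\dots,G_n^l;\,1,m)$ for $l=1,\dots,r-1$.
\STATE $v_j=\sum_{l=1}^r\hat T_{j,l}[y^1,\dots,y^{l-1},\cdot]$, \quad $v=\mathrm{AVE}(v_1,\dots,v_n;\,r\nu^{(r-1)/2},m)$.
\STATE $U_k=\mathrm{AVE}(\hat J_1v,\dots,\hat J_nv;\,1,m)$.
\STATE $x_{k+1}=\Pi_\X(x_k-\alpha U_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textbf{procedure} $\mathrm{AVE}(v_1,\dots,v_n;R,m)$}\label{alg:ave}
\begin{algorithmic}[1]
\REQUIRE a vector $v_j\in\R^N$ at each agent $j$; a scale $R>0$; an integer $m\ge1$.
\FOR{$t=1,\dots,m$}
\STATE Draw $s_t\in\{\pm1\}^N$, $j_t\in\V$ and $\xi_t\in[0,1)$ uniformly and independently from the shared seed.
\STATE Agent $j_t$ sends the integer $z_t=\lfloor\langle s_t,v_{j_t}\rangle/R+\xi_t\rfloor$ to all agents along a spanning tree rooted at $j_t$, using a sign bit and a unary code.
\ENDFOR
\STATE \textbf{Return} $\frac Rm\sum_{t=1}^mz_ts_t$ at every agent.
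\end{algorithmic}
\end{algorithm}

The procedure AVE combines random sign sketches \cite{AMS} with unbiased rounding \cite{QSGD}. All agents obtain the same output, so they share the iterate $x_k$. For $r=2$, the vector $v_j$ is a mini-batch gradient of $F_j$ at $y^1$. For larger $r$, each argument of the form receives an independent sketch, as in the quadratic estimator of \cite{GS}.

Since $m$ is typically much smaller than $p$, the vectors $y^l$ and $v$ are very inaccurate in norm. Their errors, however, are spread over all $p$ directions, and the Jacobian sees only $d$ of them.

We make the following two assumptions.

\begin{ass}[Objective function]\label{ass:obj}{\rm
For all $j\in\V$ and $x\in\X$:
\begin{itemize}
\item[(a)] $G_j(\cdot;\phi_j)$ and $g_j$ are differentiable, $\E\nabla G_j(x;\phi_j)=\nabla g_j(x)$, and
\[
\E\|G_j(x;\phi_j)\|^2\le1,\qquad\E\|\nabla G_j(x;\phi_j)\|^2\le1;
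\]
\item[(b)] $F_j$ has the form (\ref{poly}) with $\E\|T_{j,l}(\zeta_j)\|^2\le1$ for $l=1,\dots,r$;
\item[(c)] $\nabla h$ is $L$-Lipschitz on $\X$.
\end{itemize}}
\end{ass}

Other bounds in (a) and (b) reduce to these by rescaling the $g_j$ and $f_j$. The assumption implies $|h|\le r$ and $\|\nabla h\|\le r$ on $\X$. It requires no similarity between agents. Unlike the setting of \cite{ZL}, it restricts the form of $F_j$ and bounds the inner-level values, but it does not bound $\nabla F_j$ globally.

\begin{ass}[Network]\label{ass:net}{\rm
$\mathcal G$ is strongly connected and known to the agents, and the agents share a random seed independent of their data.}
\end{ass}

\section{Convergence analysis for SD-ASCGD}\label{sec:analysis}

We begin with one call of AVE. All lemmas are proved in the Appendix.

\begin{lem}\label{lem:ave}
Fix $v_1,\dots,v_n$ and let $\omega^2=\frac1n\sum_j\|v_j\|^2$. The output of $\mathrm{AVE}(v_1,\dots,v_n;R,m)$ has mean $\frac1n\sum_jv_j$ and covariance at most $\frac{3\omega^2+R^2}{m}\mathbf I$. Each link carries at most $m(3+\omega^2/R^2)$ bits in expectation.
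\end{lem}

The next lemma follows the errors through one iteration. The dominant term in the squared error is $dp^{r-1}/m^r$, which explains (\ref{m}).

\begin{lem}\label{lem:grad}
Under Assumptions \ref{ass:obj}(a), (b) and \ref{ass:net},
\[
\E\left[\|U_k-\nabla h(x_k)\|^2\,\big|\,x_k\right]\le C\delta_k^2,
\]
and each link carries at most $C\m_r(\delta_k)$ bits in expectation during iteration $k$.
\end{lem}

We measure stationarity by the gradient mapping $\mathcal R(x)=L\left(x-\Pi_\X(x-\nabla h(x)/L)\right)$. It equals $\nabla h(x)$ when $\X=\R^d$.

\begin{thm}\label{thm:upper}
Suppose Assumptions \ref{ass:obj} and \ref{ass:net} hold and $\sqrt{d/p}\le\eps\le1$.
\begin{itemize}
\item[(i)] Let $\alpha=1/L$, $\delta_k=\eps$ and $K=\lceil\eps^{-2}\rceil$. Then
\[
\frac1K\sum_{k=1}^K\E\|\mathcal R(x_k)\|^2=\mathcal O(\eps^2).
\]
Each link carries $\mathcal O(\eps^{-2}\m_r(\eps))$ bits in expectation, and each agent draws $\mathcal O(\eps^{-4}/n+\eps^{-2})$ samples.
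\item[(ii)] Let $h$ be $\mu$-strongly convex on $\X$ with minimizer $x^*$. Put $\rho=\sqrt{1-\mu^2/L^2}$ and $\vartheta=(1+\rho)/2$. Let $\alpha=\mu/L^2$ and $\delta_k=\eps\vartheta^{k-K}$, where $K$ is the largest integer with $\eps\vartheta^{1-K}\le1$. Then
\[
\E\|x_{K+1}-x^*\|^2=\mathcal O(\eps^2).
\]
Each link carries $\mathcal O(\m_r(\eps))$ bits in expectation, and each agent draws $\mathcal O(\eps^{-2}/n+\log(2/\eps))$ samples.
\end{itemize}
The implied constants depend only on $r$, $L$ and, in (ii), $\mu$.
\end{thm}

\begin{proof}
Let $\eta_k=U_k-\nabla h(x_k)$.

(i) Put $w_k=(x_k-x_{k+1})/\alpha$. The optimality condition of the projection gives $\langle U_k,w_k\rangle\ge\|w_k\|^2$. By smoothness,
\[
h(x_{k+1})\le h(x_k)-\alpha\langle U_k-\eta_k,w_k\rangle+\frac\alpha2\|w_k\|^2\le h(x_k)-\frac\alpha4\|w_k\|^2+\alpha\|\eta_k\|^2 .
\]
The projection is nonexpansive, so $\|\mathcal R(x_k)-w_k\|\le\|\eta_k\|$. Summing over $k$,
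\begin{equation}\label{descent}
\frac1K\sum_{k=1}^K\E\|\mathcal R(x_k)\|^2\le\frac{8L\,(h(0)-\inf_\X h)}{K}+\frac{10}K\sum_{k=1}^K\E\|\eta_k\|^2 .
\end{equation}
The claims follow from $|h|\le r$, Lemma \ref{lem:grad} and the choice of $b$.

(ii) The map $x\mapsto\Pi_\X(x-\alpha\nabla h(x))$ fixes $x^*$ and is $\rho$-Lipschitz on $\X$. By Lemma \ref{lem:grad}, the quantity $D_k=\|x_k-x^*\|_{L^2}$ satisfies
\[
D_{k+1}\le\rho D_k+C\alpha\delta_k .
\]
We have $D_1\le\|\nabla h(0)\|/\mu\le r/\mu$ and $\delta_1>\vartheta\ge1/2$. Since $\delta_{k+1}=\vartheta\delta_k$, induction gives
\[
D_k\le\max\left\{\frac{2r}\mu,\frac{C\alpha}{\vartheta-\rho}\right\}\delta_k,\qquad k\le K+1 .
\]
Finally, $\sum_{k\le K}\m_r(\delta_k)$ and $\sum_{k\le K}\delta_k^{-2}$ are geometric sums of the order of their last terms, and $K=\mathcal O(\log(2/\eps))$.
\end{proof}

Part (i) has the same sample exponent $\eps^{-4}$ as \cite{ZL}, with a linear speedup in $n$. In both parts the load on a link is bounded independently of the size and shape of the network.

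\section{Lower bound for all compressed methods}\label{sec:lower}

In this section a \emph{method} is any procedure in which the agents perform measurable local computations, use private and shared randomness, and send binary strings over the links. Agent $j$ knows $f_j$ and $g_j$ completely, and the number of rounds is unrestricted.

As usual, silence and timing carry no information. Precisely, for every partition of $\V$ into two sides, the bits that cross it form a two-party protocol: the shared seed and the bits exchanged so far determine which side sends next and whether the exchange is over. We call the two sides Alice and Bob. The \emph{output} of a two-party protocol is a number $o\in[-1,1]$ determined by the seed and the transcript.

The first lemma limits the correlation that a protocol can find between independent inputs.

\begin{lem}\label{lem:corr}
Let $c\ge1$ be an integer, and let Alice and Bob have independent inputs $X$ and $Y$. Let $\Phi=\Phi(X)$ and $\Psi=\Psi(Y)$ be centered random vectors in the same Euclidean space. Suppose that for $\Xi\in\{\Phi,\Psi\}$ and every unit vector $w$,
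\begin{equation}\label{moments}
\E\langle\Xi,w\rangle^2\le1,\qquad\|\langle\Xi,w\rangle\|_{L^s}\le\sqrt c\,(s/c)^{r/2}\quad\text{for all }s\ge c .
\end{equation}
Then the output $o$ of any protocol with at most $c$ bits satisfies $|\E[o\langle\Phi,\Psi\rangle]|\le C\sqrt c$.
\end{lem}

Estimating each transcript separately would give only $Cc$. The gain comes from the idea of Girish, Sinha, Tal and Wu \cite{GSTW} of inserting extra messages that remove directions of large conditional variance. We use integer-valued extra messages and a growing threshold. With these changes the argument needs only the moment bounds (\ref{moments}) and loses no logarithm. This matters because we apply it to the following non-Gaussian law.

\begin{lem}\label{lem:post}
Let $q\ge8$, $0\le\beta\le1/(36r^6)$, and $Q\in(\R^q)^{\otimes r}$ with $\|Q\|\le3r^2\sqrt q$. Let the unit vectors $u_1,\dots,u_{r-1}\in\R^q$ have joint density proportional to
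\[
\exp\left(\frac\beta2\,\|Q[u_1,\dots,u_{r-1},\cdot]\|^2\right)
\]
with respect to the uniform measure, and let $\xi\sim N(0,\mathbf I_q)$ be independent of them. Then for every tensor $T$ and every $s\ge2$,
\[
\|\langle T,u_1\otimes\dots\otimes u_{r-1}\otimes\xi\rangle\|_{L^s}\le Cs^{r/2}q^{-(r-1)/2}\|T\|_F .
\]
\end{lem}

We now hide a vector $\theta\in\R^d$ between the two parties. Let $u_1,\dots,u_{r-1}$ be uniform unit vectors in $\R^q$. Let $Z\in\R^{q\times d}$ and $W_1,W_2\in(\R^q)^{\otimes r}$ have standard normal entries. All of these are independent. Write $u=(u_1,\dots,u_{r-1})$ and $\mathbf u=u_1\otimes\dots\otimes u_{r-1}$, and set
\begin{equation}\label{spike}
Q=W_1+\mathbf u\otimes Z\theta,\qquad M=Q+W_2 .
\end{equation}
Alice receives $(u,Z)$ and Bob receives $M$. We write $\E_\theta$ for expectation in this model. The law of Alice's input does not depend on $\theta$, and the law of Bob's input depends only on $\|\theta\|$. The next lemma says that a short conversation also reveals little about the direction of $\theta$.

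\begin{lem}\label{lem:lip}
Let $q\ge\max\{8,d\}$ and $\|\theta\|=\|\theta'\|=\tau\le1/(6r^3)$.
\begin{itemize}
\item[(a)] With probability at least $1-3e^{-q/2}$, we have $\|Z\|\le3\sqrt q$ and $\|Q\|,\|M\|\le3r^2\sqrt q$.
\item[(b)] The output $o$ of any protocol with at most $c\ge1$ bits satisfies
\[
|\E_\theta o-\E_{\theta'}o|\le C\,\|\theta-\theta'\|\,c^{r/2}q^{-(r-1)/2}.
\]
\end{itemize}
\end{lem}

Call an instance of (\ref{model}) \emph{simple} if $\X$ is the unit ball, $G_j=g_j$ and $F_j=f_j$ are deterministic, every $g_j$ is affine, Assumption \ref{ass:obj} holds with $L=1$, and
\[
h(x)=\frac{16^{-r}}2\|x-x^*\|^2+\text{const}\qquad\text{for some }x^*\in\X .
\]
On a simple instance, $\mathcal R(x)=\nabla h(x)=16^{-r}(x-x^*)$ for $x\in\X$. A lower bound for approximating $x^*$ is therefore also a lower bound for finding a stationary point.

\begin{thm}\label{thm:lower}
Let $r\ge2$ and $\sqrt{d/p}\le\eps\le\eps_r:=1/(3000r^5)$. Let $\V_1,\V_2\subset\V$ be disjoint sets of at least $n/3$ agents each. There is a distribution on simple instances with the following property.

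Consider any method in which some fixed agent outputs a point $\hat x$ with $\PP(\|\hat x-x^*\|\le\eps)\ge2/3$ on every simple instance. Then, for every partition of $\V$ that separates $\V_1$ from $\V_2$, the expected number of bits crossing the partition under this distribution is at least
\[
c_r\,p^{1-1/r}\left(d/\eps^2\right)^{1/r},
\]
where $c_r>0$ depends only on $r$.
\end{thm}

\begin{proof}
Set
\[
q=\left\lfloor\frac{p-d}r\right\rfloor,\qquad a=\frac1{54r^2},\qquad\tau=\frac{8\eps}a,\qquad\kappa=\frac1{3\sqrt{r+8}} .
\]
The hypothesis on $\eps$ gives $\tau\le1/(6r^3)$ and $p\ge100rd$. Hence $q\ge p/(4r)\ge25d$. Draw $\theta$ uniformly from $\{\pm\tau/\sqrt d\}^d$, and then draw $(u,Z,M)$ from (\ref{spike}). If $\|Z\|>3\sqrt q$, Alice replaces $Z$ by zero. If $\|M\|>3r^2\sqrt q$, Bob replaces $M$ by zero. By Lemma \ref{lem:lip}(a), a replacement occurs with probability less than $0.001$.

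We first construct the instance. Split $y\in\R^p$ into a block $y^{(0)}\in\R^d$, blocks $y^{(1)},\dots,y^{(r)}\in\R^q$, and a remainder. Define
\begin{align*}
\Gamma(x)&=\left(\left(9\mathbf I_d-Z^\intercal Z/q\right)^{1/2}x,\ u_1,\dots,u_{r-1},\ Zx/\sqrt q,\ 0\right),\\
\psi(y)&=\frac1{18}\|y\|^2-\frac a{\sqrt q}\,M[y^{(1)},\dots,y^{(r)}].
\end{align*}
Let
\[
g_j(x)=\frac n{|\V_1|}\,\kappa\,\Gamma(x)\quad(j\in\V_1),\qquad f_j(y)=\frac n{|\V_2|}\,16^{-r}\,\psi(y/\kappa)\quad(j\in\V_2),
\]
and let all other private functions be zero.

We check that this instance is simple. We have $\|\Gamma(x)\|^2=9\|x\|^2+r-1$ and $\|\nabla\Gamma\|=3$, which gives Assumption \ref{ass:obj}(a). For a unit vector $y$, the arithmetic--geometric mean inequality gives $\prod_{l=1}^r\|y^{(l)}\|\le r^{-r/2}$. The second term of $\psi(y)$ is therefore at most $r^{-r/2}/18$ in absolute value. By Banach's theorem \cite{Banach}, a symmetric form satisfies $\|T\|=\max_{\|y\|=1}|T[y,\dots,y]|$. Thus every form in the expansion (\ref{poly}) of $f_j$ has norm at most
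\[
3\cdot16^{-r}\left(\frac{2\kappa^{-2}}{18}+\frac{r\kappa^{-r}r^{-r/2}}{18}\right)\le16^{-r}\left(3(r+8)+10r3^r\right)\le1 .
\]
This is Assumption \ref{ass:obj}(b). Finally,
\[
h(x)=16^{-r}\psi(\Gamma(x))=\frac{16^{-r}}2\|x-a\hat\theta\|^2+\text{const},\qquad\hat\theta:=\frac1qZ^\intercal M[u_1,\dots,u_{r-1},\cdot],
\]
and $\|a\hat\theta\|\le1/6$. So the instance is simple, with $x^*=a\hat\theta$.

Next we show that $x^*$ nearly determines $\theta$. Before any replacement, $M[u_1,\dots,u_{r-1},\cdot]=Z\theta+w$, where $w\sim N(0,2\mathbf I_q)$ is independent of $Z$. For the unreplaced variables we therefore have
\[
\E\|\hat\theta-\theta\|^2=\E\left\|\left(Z^\intercal Z/q-\mathbf I_d\right)\theta\right\|^2+\frac{\E\|Z^\intercal w\|^2}{q^2}=\frac{(d+1)\tau^2+2d}q\le\frac{4d}q\le16r\eps^2 .
\]
Since $\tau/8=54r^2\eps$, Markov's inequality gives $\PP(\|\hat\theta-\theta\|>\tau/8)<0.001$.

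Now fix a separating partition, and let $\mathsf b$ be the expected number of bits that cross it. We may assume that $\mathsf b$ is finite. Alice can simulate the side containing $\V_1$, and Bob the other side. They abort and set $\hat x=0$ if the method tries to exchange more than $\lfloor100\mathsf b\rfloor$ bits, which happens with probability at most $0.01$. Hence, with probability at least $2/3-0.012>0.65$,
\[
\|\hat x/a-\theta\|\le\eps/a+\tau/8=\tau/4 .
\]
Let $o_i\in\{\pm1\}$ be the sign of $\hat x_i$, with ties broken in a fixed way. Each index with $o_i\ne\operatorname{sign}\theta_i$ contributes at least $\tau^2/d$ to $\|\hat x/a-\theta\|^2$. On the above event there are thus at most $d/16$ such indices, and
\[
\frac1d\sum_{i=1}^d\E\left[o_i\operatorname{sign}\theta_i\right]\ge0.65\cdot\frac78-0.35>\frac15 .
\]
As in Assouad's method, we pair the vertices of the cube. We obtain an index $i$ and two vertices $\theta,\theta'$ that differ only in coordinate $i$ such that
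\begin{equation}\label{gap}
\E_\theta o_i-\E_{\theta'}o_i\ge2/5 .
\end{equation}
Each party's input has the same law under $\theta$ and $\theta'$. So (\ref{gap}) is impossible without communication, and $100\mathsf b\ge1$. The party that holds $\hat x$ can announce $o_i$ with one more bit, which gives a protocol with $c=\lfloor100\mathsf b\rfloor+1\le200\mathsf b$ bits. By (\ref{gap}) and Lemma \ref{lem:lip}(b),
\[
\frac25\le C\,\frac{2\tau}{\sqrt d}\,(200\mathsf b)^{r/2}q^{-(r-1)/2}.
\]
Substituting $\tau=432r^2\eps$ and $q\ge p/(4r)$ completes the proof.
\end{proof}

Theorems \ref{thm:upper}(ii) and \ref{thm:lower} together settle the strongly convex case. Take $\X$ to be the unit ball, $L=1$, $\mu=16^{-r}$ and $C\sqrt{d/p}\le\eps\le\eps_r$. On every fixed network with $n\ge2$, the optimal number of bits for finding $x^*$ within distance $\eps$ with probability $2/3$ is
\[
\Theta\left(p^{1-1/r}(d/\eps^2)^{1/r}\right).
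\]
On a ring, two opposite arcs of $\lceil n/3\rceil$ agents are separated by $\Omega(n)$ partitions with disjoint sets of crossing links. The optimal total traffic on a ring is therefore $\Theta(n\,\m_r(\eps))$, with constants depending only on $r$.

If $\eps<\sqrt{d/p}\le\eps_r$, then Theorem \ref{thm:lower} at accuracy $\sqrt{d/p}$ shows that $\Omega(p)$ bits are needed. Sublinear communication thus ends at accuracy of order $\sqrt{d/p}$.

For $r=2$, the function $\psi$ is a positive definite quadratic form with condition number at most $3$. The bound $\Omega(\sqrt{dp}/\eps)$ then holds already for well-conditioned weighted least squares. The proof uses that the outer-level functions are private, as (\ref{model}) allows. It makes no claim about the special case where every agent knows them.

\section{Analytic outer-level functions}\label{sec:analytic}

In this section $\X$ is the unit ball and $L=1$. We replace Assumption \ref{ass:obj}(b) by the following condition.

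\begin{ass}\label{ass:an}{\rm
$F_j(y;\zeta_j)=\sum_{l=1}^\infty\frac1lT_{j,l}(\zeta_j)[y,\dots,y]$ for $\|y\|<2$, where the forms are symmetric and $\E\|T_{j,l}(\zeta_j)\|^2\le4^{-l}$.}
\end{ass}

By Cauchy's estimates and Banach's theorem, this holds up to an additive constant whenever $F_j$ extends to a holomorphic function bounded by $1$ on the complex ball of radius $4$. An example, in any dimension, is $\log\sum_i\pi_ie^{y_i/10}$ for a probability vector $\pi$.

\begin{thm}\label{thm:an}
There are absolute constants $a_1,a_2,\eps_0>0$ such that, for every $0<\eps\le\eps_0$, the following holds with some $C_\eps$ depending only on $\eps$. Let $p\ge C_\eps d$. Consider the task of finding $\hat x\in\X$ with $\PP(\|\mathcal R(\hat x)\|\le\eps)\ge2/3$ under Assumptions \ref{ass:obj}(a), (c), \ref{ass:net} and \ref{ass:an}.
\begin{itemize}
\item[(i)] The task can be solved with at most $C_\eps\,p\,(d/p)^{a_1/\log(1/\eps)}$ expected bits per link.
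\item[(ii)] In the worst case, every method sends at least $C_\eps^{-1}p\,(d/p)^{a_2/\log(1/\eps)}$ expected bits across any given partition with at least $n/3$ agents on each side.
\end{itemize}
\end{thm}

\begin{proof}
(i) Run SD-ASCGD with $\alpha=1$ on the series truncated at $r=\lceil\log_2(16/\eps)\rceil$. Truncation changes $\nabla h$ by at most $\sum_{l>r}2^{-l}=2^{-r}$. Choose a constant tolerance $\delta_k=\delta\le1$ so small that the error bound in Lemma \ref{lem:grad} is at most $4^{-r}$. This $\delta$ depends only on $\eps$, and it is admissible when $p\ge d/\delta^2$. Then
\[
\E\|U_k-\nabla h(x_k)\|^2\le4\cdot4^{-r}\le\eps^2/64 .
\]
Since $|h|\le1$, inequality (\ref{descent}) with $K=\lceil100/\eps^2\rceil$ gives $\E\|\mathcal R(\hat x)\|^2\le\eps^2/3$ for a uniformly random iterate $\hat x$. Markov's inequality gives the success probability. The cost per link is at most $CK\m_r(\delta)\le C_\eps\,p\,(d/p)^{1/r}$.

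(ii) Let $r$ be the largest integer with $32^r\eps\le\eps_r$. If $\eps_0$ is small, then $r\ge2$ and $r$ is at least a constant multiple of $\log(1/\eps)$. Multiply the outer-level functions of a simple instance by $2^{-r}$. The new instance satisfies Assumption \ref{ass:an} and has $\mathcal R(x)=32^{-r}(x-x^*)$. Any method for the task thus finds $x^*$ within distance $\eps_r$ on all simple instances. For $p\ge d/\eps_r^2$, Theorem \ref{thm:lower} gives the bound $c_r\,p\,(d/p)^{1/r}$.
\end{proof}

At every fixed accuracy, analytic outer-level functions therefore allow a polynomial saving in $p/d$ over sending the inner-level value once. No single exponent of saving works for all accuracies.

\section*{Appendix}

\textbf{Proof of Lemma \ref{lem:ave}}
\begin{proof}
Given $s_t$ and $j_t$, the integer $z_t$ has mean $\langle s_t,v_{j_t}\rangle/R$ and variance at most $1/4$. Since $\E s_ts_t^\intercal=\mathbf I$, we get $\E[Rz_ts_t]=\frac1n\sum_jv_j$. For a unit vector $w$, the bound $\E\langle s_t,v\rangle^4\le3\|v\|^4$ and the Cauchy--Schwarz inequality give
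\[
\E\langle Rz_ts_t,w\rangle^2\le\E\left[\left(\langle s_t,v_{j_t}\rangle^2+R^2/4\right)\langle s_t,w\rangle^2\right]\le3\omega^2+R^2 .
\]
The $m$ terms are independent, which proves the covariance bound. Each $z_t$ crosses a link at most once and takes $|z_t|+2\le z_t^2+2$ bits, and $\E z_t^2\le\omega^2/R^2+1/4$.
\end{proof}

\textbf{Proof of Lemma \ref{lem:grad}}
\begin{proof}
Condition on $x_k=x$ and write $\delta=\delta_k$. Since $d/\delta^2\le p$, we have $d/\delta^2\le m\le p$. Hence $\nu\le5p/m$, and
\begin{equation}\label{choice}
\frac dm\le\delta^2,\qquad\frac dm\,\nu^{r-1}\le5^{r-1}\frac{dp^{r-1}}{m^r}\le5^{r-1}\delta^2 .
\end{equation}
Let $\tilde y^l$, $\hat T_l$ and $\hat J$ be the averages over $j$ of $G_j^l$, $\hat T_{j,l}$ and $\hat J_j$. The norms of all these quantities have second moment at most $1$. Put $e^l=y^l-\tilde y^l$. The pairs $(\tilde y^l,e^l)$, $l\le r-1$, the family $(\hat T_{j,l})$ and the family $(\hat J_j)$ are mutually independent.

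By Lemma \ref{lem:ave}, $\E e^l(e^l)^\intercal\preceq\frac4m\mathbf I_p$ and $\E\|y^l\|^2\le\nu$. By independence, $\|v_j\|_{L^2}\le r\nu^{(r-1)/2}$. A second application of Lemma \ref{lem:ave} shows that $e=v-\frac1n\sum_jv_j$ satisfies $\E ee^\intercal\preceq\frac{4r^2\nu^{r-1}}m\mathbf I_p$. With $\tilde v=\sum_{l=1}^r\hat T_l[\tilde y^1,\dots,\tilde y^{l-1},\cdot]$, telescoping gives
\begin{equation}\label{tele}
v-\tilde v=e+\sum_{l=2}^r\sum_{i=1}^{l-1}\hat T_l[y^1,\dots,y^{i-1},e^i,\tilde y^{i+1},\dots,\tilde y^{l-1},\cdot].
\end{equation}
If a random $d\times p$ matrix $B$ is independent of a vector $\xi$ with $\E\xi\xi^\intercal\preceq\lambda\mathbf I_p$, then
\[
\E\|B\xi\|^2\le\lambda\E\|B\|_F^2\le\lambda d\,\E\|B\|^2 .
\]
Multiply (\ref{tele}) by any $H\in\{\hat J,\hat J_1,\dots,\hat J_n\}$. The first term is $He$, with $H$ independent of $e$. Every other term has the form $Be^i$, with $B$ independent of $e^i$ and $\E\|B\|^2\le\nu^{i-1}$. By (\ref{choice}),
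\begin{equation}\label{e1}
\E\|H(v-\tilde v)\|^2\le Cd\nu^{r-1}/m\le C\delta^2 .
\end{equation}
Also $\E\|H\tilde v\|^2\le r^2$, so $\E\|\hat J_jv\|^2\le C$. Lemma \ref{lem:ave} in dimension $d$ now gives
\begin{equation}\label{e2}
\E\|U_k-\hat Jv\|^2\le Cd/m\le C\delta^2 .
\end{equation}
Each term $\hat J\hat T_l[\tilde y^1,\dots,\tilde y^{l-1},\cdot]$ of $\hat J\tilde v$ is multilinear in $l+1$ independent factors, and replacing all factors by their means turns $\hat J\tilde v$ into $\nabla h(x)$. Replace them one at a time. Given the other factors, each difference is an average of $nb$ independent centered vectors, whose unconditional second moments are at most $1$. Thus
\begin{equation}\label{e3}
\E\|\hat J\tilde v-\nabla h(x)\|^2\le C/(nb)\le C\delta^2 .
\end{equation}
Inequalities (\ref{e1})--(\ref{e3}) prove the error bound. In each of the $r+1$ calls of AVE we have shown that $\E\omega^2\le CR^2$. So each link carries at most $Cm\le C\m_r(\delta)$ bits in expectation.
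\end{proof}

\textbf{Proof of Lemma \ref{lem:corr}}
\begin{proof}
By fixing the random coins we may assume that the protocol is deterministic. For a constant $\Lambda\ge1$ chosen below, define the nondecreasing thresholds
\[
\lambda_j=\Lambda c\left[\left(1+\frac{j+1}c\right)^r-\left(1+\frac jc\right)^r\right],\qquad j\ge0 .
\]
They satisfy $1\le\lambda_j\le\Lambda r2^{r-1}(1+j/c)^r$.

We first extend the protocol. After each of her original bits, Alice repeats the following step as long as it applies. Let $A$ and $\Sigma$ be the mean and covariance of $\Phi$ given the extended transcript so far, and let $N$ be the number of extra messages she has already sent. If $\sigma^2:=\|\Sigma\|>\lambda_N$, she takes a unit top eigenvector $w$ of $\Sigma$, chosen by a fixed rule, and sends the integer $z$ nearest to
\[
\xi=\langle\Phi-A,w\rangle/\sigma .
\]
Bob does the same with $\Psi$ after each of his original bits. The original bits are computed as before.

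Let $\mathcal F_t$ be generated by the first $t$ messages, with empty messages after the end. Its atoms are countably many rectangles $\{X\in\mathcal A_t,Y\in\mathcal B_t\}$, so $X$ and $Y$ are independent given $\mathcal F_t$. Consider the martingales $A_t=\E[\Phi|\mathcal F_t]$ and $B_t=\E[\Psi|\mathcal F_t]$. They start at zero, and their increments $a_t$ and $b_t$ vanish unless Alice or Bob, respectively, sends message $t$. Let $\Sigma_t$ and $N_t$ be the values of $\Sigma$ and $N$ at time $t$. Bob's messages do not change the conditional law of $X$, and $\|\Sigma_0\|\le1\le\lambda_0$. Therefore
\begin{equation}\label{clean}
\|\Sigma_{t-1}\|\le\lambda_{N_{t-1}}\quad\text{whenever Bob sends message }t .
\end{equation}

Next we bound the number of extra messages. Let $S_t=-\log P_X(\mathcal A_t)$, where $P_X$ is the law of $X$. H\"older's inequality and (\ref{moments}) with $s=c+S_t$ give
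\begin{equation}\label{level}
\|A_t\|^2\le e^2c\,(1+S_t/c)^r .
\end{equation}
Every message of Alice is an integer with conditional second moment at most $9/4$. If $(\pi_z)$ is its conditional law, H\"older's inequality yields
\[
\sum_z\pi_z^{3/4}\le\Big(\sum_z\pi_z(1+z^2)\Big)^{3/4}\Big(\sum_{z\in\mathbb Z}(1+z^2)^{-3}\Big)^{1/4}\le(13/4)^{3/4}(1.3)^{1/4}<e .
\]
Sending $z$ increases $S_t$ by $\log(1/\pi_z)$. Hence $\exp(S_t/4-n_t)$ is a supermartingale, where $n_t\le c+N_t$ counts Alice's messages. It follows that
\[
\PP\left(S_t>4(c+N_t)+4x\right)\le e^{-x},\qquad x\ge0 .
\]
Put $\chi_t=\E(1+N_t/c)^r$, which is finite since $N_t\le t$. Together with (\ref{level}), the tail bound gives
\begin{equation}\label{up}
\E\|A_t\|^2\le Dc\,\chi_t,
\end{equation}
where $D\ge1$ depends on $r$ but not on $\Lambda$.

When message $t$ is an extra message of Alice, $\xi$ has conditional mean $0$ and variance $1$, and $|\xi-z|\le1/2$. The conditional mean of $\xi$ given $z$ thus has second moment at least $3/4$. So $\E[\|a_t\|^2|\mathcal F_{t-1}]\ge\frac34\sigma^2\ge\frac34\lambda_{N_{t-1}}$. By orthogonality of martingale increments,
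\begin{equation}\label{low}
\E\|A_t\|^2\ge\frac34\,\E\sum_{j<N_t}\lambda_j=\frac34\Lambda c\,(\chi_t-1).
\end{equation}
Choose $\Lambda=8D/3$. Then (\ref{up}) and (\ref{low}) give $\chi_t\le2$ for all $t$, and the same argument applies to Bob. Hence the extended protocol ends almost surely, and
\begin{equation}\label{energy}
\E\lambda_{N_\infty}\le C,\qquad\sum_t\E\|a_t\|^2\le2Dc,\qquad\sum_t\E\|b_t\|^2\le2Dc .
\end{equation}

Finally we estimate the correlation. By conditional independence, $\E[o\langle\Phi,\Psi\rangle]=\E[o\langle A_\infty,B_\infty\rangle]$. Since $\langle a_t,b_t\rangle=0$ for every $t$,
\begin{equation}\label{split}
\langle A_\infty,B_\infty\rangle=\sum_t\langle A_\infty-A_{t-1},b_t\rangle+\sum_t\langle a_t,B_\infty-B_{t-1}\rangle .
\end{equation}
The first sum equals $\E[\sum_t\Delta_t\,|\,\mathcal F_\infty]$, where $\Delta_t=\langle\Phi-A_{t-1},b_t\rangle$. Given $\mathcal F_{t-1}$, the increment $b_t$ is centered and independent of $X$. Therefore
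\[
H_t=\sum_{i\le t}\Delta_i\big/\sqrt{\lambda_{N_{i-1}}}
\]
is a martingale for the filtration $\sigma(X)\vee\mathcal F_t$. By (\ref{clean}) and (\ref{energy}),
\[
\E H_t^2=\sum_{i\le t}\E\left[b_i^\intercal\Sigma_{i-1}b_i\big/\lambda_{N_{i-1}}\right]\le\sum_i\E\|b_i\|^2\le2Dc .
\]
The weights $\lambda_{N_{i-1}}$ are nondecreasing, so summation by parts gives $|\sum_t\Delta_t|\le2\sqrt{\lambda_{N_\infty}}\sup_t|H_t|$. The Cauchy--Schwarz inequality, Doob's $L^2$ inequality and (\ref{energy}) then yield $\E|\sum_t\Delta_t|\le C\sqrt c$. By Jensen's inequality, the first sum in (\ref{split}) has $L^1$ norm at most $C\sqrt c$. Exchanging the two parties gives the same bound for the second sum. Since $|o|\le1$, the lemma follows.
\end{proof}

\textbf{Proof of Lemma \ref{lem:post}}
\begin{proof}
We use two standard facts \cite{AS}, \cite[Chapter 5]{BGL}. Consider a probability measure with density proportional to $e^V$ on a compact connected Riemannian manifold without boundary. If $\mathrm{Ric}-\mathrm{Hess}\,V\succeq\gamma>0$, then the Bakry--\'Emery criterion gives the logarithmic Sobolev inequality $\mathrm{Ent}(\varphi^2)\le\frac2\gamma\E\|\nabla\varphi\|^2$. This in turn implies, for smooth $\varphi$ and $s\ge2$,
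\begin{equation}\label{lsi}
\|\varphi-\E\varphi\|_{L^s}\le\sqrt{s/\gamma}\;\|\nabla\varphi\|_{L^s}.
\end{equation}
Our manifold is a product of $r-1$ unit spheres in $\R^q$, with Ricci curvature $q-2$. Here $V=\frac\beta2\|y\|^2$ with $y=Q[u_1,\dots,u_{r-1},\cdot]$. Along a unit-speed geodesic, $\|\dot u_i\|=\omega_i$ and $\|\ddot u_i\|=\omega_i^2$, where $\sum_i\omega_i^2=1$. Hence
\[
\|y\|\le\|Q\|,\qquad\|\dot y\|\le\|Q\|\sum_i\omega_i\le\sqrt r\,\|Q\|,\qquad\|\ddot y\|\le\|Q\|\Big(\sum_i\omega_i\Big)^2\le r\|Q\| .
\]
So $\ddot V\le2\beta r\|Q\|^2\le q/4$, and (\ref{lsi}) holds with $\gamma=q/2$.

Fix $s\ge2$. Let $K_j$ be the least constant such that
\[
\Big\|\Big\langle T,\bigotimes_{i\in I}u_i\Big\rangle\Big\|_{L^s}\le K_j\|T\|_F
\]
for all $I\subseteq\{1,\dots,r-1\}$ of size $j$ and all tensors $T$ of order $j$. Thus $K_0=1$. For $j\ge1$, the function $\varphi=\langle T,\bigotimes_{i\in I}u_i\rangle$ has mean zero, because the density is invariant under each reflection $u_i\mapsto-u_i$. Let $T_{i,l}$ be the slice of $T$ in which the index belonging to $u_i$ equals $l$. Then
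\[
\|\nabla\varphi\|^2\le\sum_{i\in I}\sum_{l=1}^q\Big\langle T_{i,l},\bigotimes_{i'\in I\setminus\{i\}}u_{i'}\Big\rangle^2 .
\]
The triangle inequality in $L^{s/2}$ gives $\|\nabla\varphi\|_{L^s}^2\le jK_{j-1}^2\|T\|_F^2$. By (\ref{lsi}), $K_j\le\sqrt{2sj/q}\,K_{j-1}$, and so $K_{r-1}\le C(s/q)^{(r-1)/2}$.

Now let $T$ have order $r$. Given $u_1,\dots,u_{r-1}$, the variable in the lemma is a centered Gaussian with standard deviation $\|T[u_1,\dots,u_{r-1},\cdot]\|$. Its $L^s$ norm is therefore at most $\sqrt s\,\|T[u_1,\dots,u_{r-1},\cdot]\|_{L^s}$. Slicing in the last index as above bounds this by $\sqrt s\,K_{r-1}\|T\|_F$.
\end{proof}

\textbf{Proof of Lemma \ref{lem:lip}}
\begin{proof}
(a) For unit vectors, $\|\bigotimes_iw_i-\bigotimes_iw_i'\|_F^2\le r\sum_i\|w_i-w_i'\|^2$. Compare the process $W_1[w_1,\dots,w_r]$ with $\sqrt r\sum_i\langle\xi_i,w_i\rangle$, where the $\xi_i$ are independent standard Gaussian vectors. The Sudakov--Fernique inequality gives $\E\|W_1\|\le r^{3/2}\sqrt q$. Also $\E\|Z\|\le\sqrt q+\sqrt d\le2\sqrt q$; see \cite[Chapter 7]{Ver} for both tools. By Gaussian concentration, each of $\|W_1\|$, $\|W_2\|$ and $\|Z\|$ exceeds its mean by more than $\sqrt q$ with probability at most $e^{-q/2}$. The claim follows from $r^{3/2}+1\le r^2$ and $\|\mathbf u\otimes Z\theta\|\le\tau\|Z\|$.

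(b) We move $\theta$ along a path and condition on part of the noise, so that only a first-order term has to be estimated. This is in the spirit of Raz and Tal \cite{RT}. Keeping $\|\theta\|$ constant makes that term centered.

Fix the random coins of the protocol and assume $\tau>0$. If $d=1$, append an unused Gaussian column to $Z$ and a zero coordinate to $\theta$ and $\theta'$, so that $d\ge2$. Join $\theta$ to $\theta'$ by a unit-speed great circle arc $\theta(t)$ on the sphere of radius $\tau$, of length at most $\frac\pi2\|\theta-\theta'\|$.

Given $(u,Z,W_1)$, the tensor $M$ is Gaussian with identity covariance and mean $W_1+\mathbf u\otimes Z\theta(t)$. Differentiating its density gives
\begin{equation}\label{deriv}
\frac d{dt}\,\E_{\theta(t)}o=\E_{\theta(t)}\left[o\,\langle\mathbf u\otimes\xi,W_2\rangle\right],\qquad\xi:=Z\dot\theta(t).
\end{equation}
Differentiation under the expectation is justified because the conditional derivative is bounded by the integrable variable $\|Z\|$. The vector $\dot\theta(t)$ has unit length and is orthogonal to $\theta(t)$. Hence $\xi$ is a standard Gaussian vector independent of $(u,Z\theta(t),W_1)$, and therefore of $(u,Q)$.

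Given $u$, the tensor $Q$ is a centered Gaussian with covariance $\mathbf I+\tau^2(\mathbf u\mathbf u^\intercal)\otimes\mathbf I_q$. The determinant of this matrix does not depend on $u$. Its inverse is $\mathbf I-\beta(\mathbf u\mathbf u^\intercal)\otimes\mathbf I_q$, where $\beta=\tau^2/(1+\tau^2)\le1/(36r^6)$. By Bayes' formula, the law of $(u,\xi)$ given $Q$ is exactly the one in Lemma \ref{lem:post}.

Now condition on a value of $Q$ with $\|Q\|\le3r^2\sqrt q$. Then $X=(u,Z)$ and $Y=W_2$ are independent. Since $M=Q+Y$, the variable $o$ is the output of a $c$-bit protocol on the inputs $X$ and $Y$. Put
\[
\Phi=C_1^{-1}(q/c)^{(r-1)/2}\,\mathbf u\otimes\xi,\qquad\Psi=W_2 .
\]
Both are centered, and $\Psi$ satisfies (\ref{moments}) because it is standard Gaussian. By Lemma \ref{lem:post}, $\Phi$ satisfies (\ref{moments}) if $C_1$ is large enough in terms of $r$. (For $s<2$ the bound follows from the one on the variance.) Lemma \ref{lem:corr} gives
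\[
\left|\E\left[o\,\langle\mathbf u\otimes\xi,W_2\rangle\,\big|\,Q\right]\right|\le Cc^{r/2}q^{-(r-1)/2}.
\]
For all other values of $Q$, the left side is at most $\E\|\xi\|\le\sqrt q$. By (a), these values contribute at most $3\sqrt q\,e^{-q/2}\le Cq^{-(r-1)/2}$ to (\ref{deriv}). Integrating (\ref{deriv}) along the arc proves the lemma.
\end{proof}

\end{document}
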